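# A SQUARE ROOT LAW FOR PARALLEL COST EVALUATION IN NETWORK FLOW PROBLEMS WITH CONVEX ARC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many parallel rounds of cost evaluations are needed to attain $\varepsilon$-complementary slackness in a network with $m$ arcs and convex arc costs of arbitrary conditioning. Computation between rounds is not charged. The optimal tensions are bounded by $R$, and all bounds are worst case and hold up to powers of $\log(m+R/\varepsilon)$. With $P\le m^2$ evaluations per round, $m/\sqrt P$ rounds are necessary and sufficient for deterministic algorithms. With $Q\le m$ evaluations per arc per round, $\sqrt{m/Q}$ rounds are necessary even for randomized algorithms, and they suffice for a deterministic method that solves polynomially many linear programs. In particular, the optimal number of sweeps through the arcs is of order $\sqrt m$. The lower bounds hold for strictly convex piecewise quadratic costs.

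**Key words.** network flow, $\varepsilon$-complementary slackness, parallel computation, oracle complexity

## 1. Introduction

Let $E$ be the incidence matrix of a directed graph with arcs $1,\dots,m$, where $m\ge2$. The column of an arc has $+1$ at its start node and $-1$ at its end node. The *circulations* form the subspace $C=\{x\mid Ex=0\}$. The *tensions* $t=E^Tp$, where $p$ is a vector of node prices, form its orthogonal complement $C^\perp$. The convex cost flow problem and its dual are

$$\text{minimize }\sum_j f_j(x_j)\quad\text{subject to }x\in C,\tag{1}$$

$$\text{minimize }\sum_j g_j(t_j)\quad\text{subject to }t\in C^\perp,\tag{2}$$

where $g_j$ is the conjugate of $f_j$ (see [1], [2]). We write $\|\cdot\|$ for the maximum norm and assume the following.

*Assumption A.* The functions $f_j$ are convex and lower semicontinuous, and some circulation has finite cost.

*Assumption B.* The functions $g_j$ are real valued.

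*Assumption C.* Problem (2) has an optimal solution $t^*$ with $\|t^*\|\le R$. The number $R$ need not be known.

Superscripts $-$ and $+$ denote left and right derivatives. Both are taken to be $-\infty$ to the left of the domain and $+\infty$ to its right. A pair $x\in C$, $t\in C^\perp$ satisfies *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) if

$$g_j^-(t_j-\varepsilon)\le x_j\le g_j^+(t_j+\varepsilon)\qquad\forall j.\tag{3}$$

This notion was introduced by Bertsekas, Hosein and Tseng [1]. It places $t$ within $m\varepsilon$ of an optimal tension vector, however unequal the scales of the costs may be.

Two relaxation methods are given in [1]. The first is highly parallel but needs strictly convex costs, and the second attains (3) for mixed costs but is hard to parallelize. Both were found to be slow on ill-conditioned problems. This leads to a question about the problem itself: *how much can parallelism gain if the guarantee is to be independent of conditioning?*

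We answer this question for the work of evaluating the costs. An algorithm knows the graph and $\varepsilon$, and proceeds in *rounds*. In each round it requests a batch of evaluations, chosen in the light of earlier rounds. Computation between rounds is free. For our upper bounds an *evaluation* returns one value $g_j(\tau)$. For our lower bounds it may return any local information about one $g_j$ or $f_j$ at one point, such as its value and all its one-sided derivatives. Let

$$\lambda=\log_2(m+R/\varepsilon+2).$$

The results are as follows.

(a) *Freely assigned processors.* Suppose each round has at most $P$ evaluations, $1\le P\le m^2$. Then a deterministic algorithm finds an $\varepsilon$-CS pair in $O(\lambda^3m/\sqrt P)$ rounds (Proposition 4.2). Every deterministic algorithm needs $\Omega\big(m/(\sqrt P\log^3m)\big)$ rounds in the worst case (Proposition 5.3).

(b) *Processors attached to arcs.* Suppose each round has at most $Q$ evaluations on each arc, $1\le Q\le m$. Then a deterministic algorithm finds an $\varepsilon$-CS pair in $O(\lambda\sqrt{m/Q})$ rounds (Proposition 3.2). Every algorithm, randomized or not, needs $\Omega(\sqrt{m/Q}/\log^3m)$ rounds in the worst case (Proposition 5.4).

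In both lower bounds $R/\varepsilon=O(m)$, so the bounds match up to powers of $\log m$. Thus the speedup grows as the square root of the number of processors. The case $Q=1$ shows that no method which examines each arc a bounded number of times per iteration can guarantee (3) in substantially fewer than $\sqrt m$ iterations. This applies to gradient and Newton methods, and to relaxation with line searches of bounded length.

Bounds independent of conditioning are known for the $\varepsilon$-relaxation method [3] and for the scaling and canceling methods of [4]–[7]. On sparse networks these bounds allow order $m$ evaluations per arc for each halving of the error. In the proximity-scaling methods of Hochbaum and Shanthikumar [5] and Ahuja, Hochbaum and Orlin [7], the evaluations for one halving can be made simultaneously. This gives $O(\lambda m/Q)$ rounds. Result (b) replaces $m/Q$ by its square root. Result (a) shows that every deterministic method with polylogarithmically many rounds needs nearly $m^2$ evaluations. Dong et al. [8] attain a nearly linear total number of evaluations by a sequential method, but for a prescribed error in *cost* relative to a Lipschitz constant, which does not imply (3).

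Parallel lower bounds for general convex functions begin with Nemirovski [9]; see also [10]. For submodular functions there is a tradeoff between rounds and queries due to Assadi, Chen and Khanna [11], and a polynomial lower bound on rounds [12]. In those works the oracle evaluates a function of many variables. Here the coupling between variables is known, and each univariate term can be examined separately.

Several of our tools are classical: successive piecewise linearization [13], proximity estimates [5], the orthogonality argument for monotone networks [14], and primal-dual charging [15]. The lower bounds use circuits simulated by flows of geometrically decreasing size, in the spirit of [16], and pointer chasing [17]. The main obstacle there is that a network cannot amplify a perturbation of its prices. Information read at fine resolution must therefore be rebuilt to full amplitude from many small contributions.

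The results have the following limits. They count rounds of evaluations, not running time. The method for (b) solves polynomially many linear programs, but the method for (a) selects its evaluations by a search for which we have no efficient implementation. The hard instances are sparse and very ill-conditioned. We do not determine the power of randomization in case (a).

Section 2 develops the models on which both algorithms rest. Sections 3 and 4 give the algorithms, and §5 gives the lower bounds.

## 2. Piecewise linear models of the dual problem

Write a price vector as a constant plus a positive combination of the indicators of its upper level sets. This expresses any $v\in C^\perp$ as a sum of tensions $c$. The nonzero entries of each $c$ have a common magnitude and the same signs as the corresponding entries of $v$. We call the nonzero terms $c$ the *cut terms* of $v$. If a set of arcs $H$ meets the support of every cut term, then

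$$\|v\|\le\sum_c\|c\|\le\sum_{j\in H}|v_j|.\tag{4}$$

We first show three preliminary results. The first is a proximity estimate with a separate tolerance for each arc.

**PROPOSITION 2.1.** *Let $h_j$ be proper, convex and lower semicontinuous. Suppose $z\in C^\perp$ has finite cost $\sum_jh_j(z_j)$, and that $x\in C$ and $\varepsilon_j\ge0$ satisfy*

$$h_j^-(z_j-\varepsilon_j)\le x_j\le h_j^+(z_j+\varepsilon_j)\qquad\forall j.$$

*Then $\sum_jh_j$ has a minimizer over $C^\perp$ within distance $\sum_j\varepsilon_j$ of $z$.*

*Proof.* Take any $z'\in C^\perp$ of finite cost. Among the tensions of no greater cost, let $z''$ be nearest to $z$ in the $\ell_1$ norm. Put $H=\{j\mid |z''_j-z_j|\le\varepsilon_j\}$.

Suppose a cut term $c$ of $z''-z$ avoids $H$. Then for small $\theta>0$,

$$h_j(z''_j-\theta c_j)\le h_j(z''_j)-\theta c_jx_j\qquad\forall j.$$

Since $c^Tx=0$, the point $z''-\theta c$ costs no more than $z''$ and is nearer to $z$, a contradiction. Hence (4) gives $\|z''-z\|\le\sum_j\varepsilon_j$. The infimum over $C^\perp$ therefore equals the infimum over this compact neighborhood of $z$, where it is attained. QED

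Let $\tilde h_j$ take the value $g_j(k\varepsilon)/\varepsilon$ at every integer $k$ and be linear in between. Fix $K=2^L$ with $L\ge1$. Let $h_j$ equal $\tilde h_j$ on $[-K,K]$ and $+\infty$ elsewhere. The *grid problem* is to minimize $\sum_jh_j(z_j)$ over $C^\perp$.

An *optimal pair* consists of $z\in C^\perp$ and $x\in C$ with $x_j\in\partial h_j(z_j)$ for all $j$. By linear programming duality, every minimizer belongs to an optimal pair. A *probe* of arc $j$ at an integer $k$ determines $\tilde h_j^\pm(k)$ and takes three evaluations.

**PROPOSITION 2.2.** *Let $(z,x)$ be an optimal pair of the grid problem. If*

$$x_j\in\partial\tilde h_j(z_j)\qquad\forall j,\tag{5}$$

*then $x$ and $t=\varepsilon z$ satisfy $\varepsilon$-CS. Condition* (5) *holds whenever $K>m+R/\varepsilon$.*

*Proof.* The number $\tilde h_j^+(z_j)$ is a secant slope of $g_j$ over an interval ending at or before $t_j+\varepsilon$. It is therefore at most $g_j^+(t_j+\varepsilon)$. The other side of (3) is symmetric.

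Next choose $x^*\in C$ with $x_j^*\in\partial g_j(t_j^*)$ for all $j$. Comparing secant slopes again gives

$$\tilde h_j^-(t_j^*/\varepsilon-1)\le x_j^*\le\tilde h_j^+(t_j^*/\varepsilon+1).$$

By Proposition 2.1, the problem with the real valued costs $\tilde h_j$ has an optimal pair $(\tilde z,\tilde x)$ with $\|\tilde z\|\le m+R/\varepsilon<K$. The products $(z_j-\tilde z_j)(x_j-\tilde x_j)$ are nonnegative and sum to zero. So if $z_j=K$, then $\tilde h_j^-(K)\le x_j=\tilde x_j\le\tilde h_j^+(K)$. The case $z_j=-K$ is symmetric, and the case $|z_j|<K$ is immediate. QED

Condition (5) can be tested by probes at $\pm K$. We solve the grid problem for $L=1,2,4,8,\dots$ until the test succeeds, which happens for some $L<2\lambda$. *A bound on rounds proportional to $L$ or $L^3$ for the grid problem therefore yields the same bound for* (3), *with $\lambda$ in place of $L$.*

A *state* specifies, for each arc, a partition of $[-K,K]$ into dyadic intervals $[i2^\ell,(i+1)2^\ell]$, $\ell\ge0$, called *cells*. For each cell $I=[\alpha,\beta]$ of arc $j$ it also records the slopes

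$$s_I^-=h_j^+(\alpha),\qquad s_I^+=h_j^-(\beta).$$

Splitting a cell into halves takes one probe. The *model problem* of a state replaces $h_j$ by a convex function on $[-K,K]$ whose slope on each cell $I$ is $\bar s_I=(s_I^-+s_I^+)/2$. It is the dual of a network flow problem with linear costs.

Let $(z,x)$ be an optimal pair of the model problem. We call arc $j$ *doubtful* if $s_I^-<x_j<s_I^+$ for one of its cells $I$. That cell is unique and has length greater than 1. We denote it by $I_j$ and put

$$\rho_j=\min\{x_j-s_{I_j}^-,\ s_{I_j}^+-x_j\}>0.$$

**PROPOSITION 2.3.** *If $j$ is not doubtful, then $x_j\in\partial h_j(z_j)$. If $j$ is doubtful, then $z_j\in I_j$, and for all $\zeta$ and all $\xi\in\partial h_j(\zeta)$,*

$$(z_j-\zeta)(x_j-\xi)\ge\begin{cases}\rho_j|z_j-\zeta|&\text{if }\zeta\notin\operatorname{int}I_j,\\-\rho_j|I_j|&\text{if }\zeta\in\operatorname{int}I_j.\end{cases}\tag{6}$$

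*Proof.* Suppose $j$ is not doubtful. If $z_j$ is interior to a cell $I$, then $x_j=\bar s_I$, which forces $s_I^-=s_I^+=x_j$. If $z_j$ is the right endpoint of $I$, then $x_j\ge\bar s_I$, which forces $x_j\ge s_I^+=h_j^-(z_j)$. The argument for a left endpoint is symmetric. This proves the first claim.

Now let $j$ be doubtful, with $I=I_j=[\alpha,\beta]$. The model slopes to the left of $I$ are less than $x_j$, and those to its right are greater. So $z_j\in I$. If $\zeta\le\alpha$ then $\xi\le s_I^-$, and if $\zeta\ge\beta$ then $\xi\ge s_I^+$. This gives the first case of (6).

In the second case, $\xi\in[s_I^-,s_I^+]$. If $x_j=\bar s_I$, then $|x_j-\xi|\le\rho_j$. If $x_j<\bar s_I$, then $z_j=\alpha<\zeta$ and $x_j-\xi\le\rho_j$. The case $x_j>\bar s_I$ is symmetric. In each case (6) follows. QED

In particular, an optimal pair of the model with no doubtful arc is an optimal pair of the grid problem.

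## 3. The median method for processors attached to arcs

From now on $z^*$ denotes the lexicographically smallest solution of the grid problem. The next result shows that a model solution can be far from $z^*$ only if it lies in the correct cell on many arcs. An inaccurate solution therefore tells us where to probe.

**PROPOSITION 3.1.** *Let $z$ be the lexicographically smallest solution of a model problem. Let $H$ be the set of arcs $j$ that have a cell $I_j^*$ of length greater than 1 with $z_j\in I_j^*$ and $z_j^*\in\operatorname{int}I_j^*$. Then*

$$\|z-z^*\|\le\sum_{j\in H}|I_j^*|.$$

*Proof.* Add a linear function of slope $\theta^j$ to both $h_j$ and its model. For small $\theta>0$, the points $z^*$ and $z$ become the unique solutions of the two problems. The new model is the model of the new grid problem. Let $(z^*,x^*)$ and $(z,x)$ be optimal pairs of the perturbed problems.

Suppose a cut term $c$ of $z-z^*$ avoids $H$. By Proposition 2.3 we have $c_j(x_j-x_j^*)\ge0$ on the support of $c$, with strict inequality if $j$ is doubtful. But $c^T(x-x^*)=0$. Hence every arc of the support has $x_j=x_j^*$ and is not doubtful.

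On these arcs $x_j^*$ is a subgradient of $h_j$ at both $z_j^*$ and $z_j$, and so at all points between them. Thus $z^*+c$ is also optimal, contradicting uniqueness. The result now follows from (4). QED

Let $B$ be the power of two with $\sqrt{mQ}\le B<2\sqrt{mQ}$. The algorithm maintains a number $\Delta$ and intervals $J_j$ of length at most $2\Delta$. Initially $\Delta=K$, $J_j=[-K,K]$, and the cells are $[-K,0]$ and $[0,K]$. The following iteration is repeated.

*Median iteration.*

**Step 1.** Set $\delta=\Delta/B$. On each arc, split cells until all those meeting $J_j$ have length at most $\max\{\delta,1\}$. If $\delta\le1$, return an optimal pair of the model whose $z$ is lexicographically smallest, and stop.

**Step 2.** Repeat the following $2\lceil4m/B\rceil+1$ times. Find the lexicographically smallest model solution $z$. On each arc $j$, split once each of the at most two cells of length greater than 1 that contain $z_j$.

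**Step 3.** Let $\mu_j$ be the median of the values $z_j$ found in Step 2. Replace $J_j$ by $J_j\cap[\mu_j-\Delta/2,\mu_j+\Delta/2]$, and then halve $\Delta$.

**PROPOSITION 3.2.** *Under Assumptions* A–C, *for $1\le Q\le m$, the median method finds an $\varepsilon$-CS pair in $O(\lambda\sqrt{m/Q})$ rounds with at most $Q$ evaluations per arc per round. It solves linear programs whose number and dimensions are polynomial in $m$ and $\lambda$.*

*Proof.* We show by induction that $z_j^*\in J_j$. After Step 1, a cell having $z_j^*$ in its interior has length at most $\max\{\delta,1\}$. During Step 2 this cell is halved whenever $j\in H$. The bounds of Proposition 3.1, summed over the repetitions of Step 2, therefore total at most $2m\delta$.

Consequently fewer than $4m/B$ repetitions have $\|z-z^*\|>\Delta/2$. These are a minority, so $|\mu_j-z_j^*|\le\Delta/2$. This completes the induction.

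When $\delta\le1$, all cells containing $z_j^*$ have length 1. Then $H$ is empty, $z=z^*$, and no arc is doubtful. So the returned pair is optimal for the grid problem.

There are at most $L+1$ iterations. In the first, Step 1 takes at most $2B+1$ probes per arc. In later ones the cells meeting $J_j$ already have length at most $2\delta$, so it takes at most $B+2$. The locations are known at the start of the step, which therefore takes $O(B/Q)$ rounds. Step 2 takes $O(1+m/B)$ rounds. Both quantities are $O(\sqrt{m/Q})$, and Proposition 2.2 gives the stated bound.

Finally, each lexicographic solution requires at most $m+1$ linear programs, and each arc has $O(LB)$ cells. QED

## 4. The speculative method for freely assigned processors

With fewer processors than arcs we must select the arcs to be probed. The right selection may depend on probes whose outcomes are not yet known. We deal with this by examining hypothetical outcomes. By Proposition 2.1, a limited number of wrong guesses moves the solution only a limited distance.

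Let $B$ now be the power of two with $\sqrt P/2<B\le\sqrt P$. If $K\le B$, we probe every integer in $[-K,K]$ on every arc. This takes $O(m/B)$ rounds and determines the grid problem. So assume $K>B$.

A *block of level* $\ell$ is a dyadic interval of length $B2^\ell$ on one arc, divided into $B$ cells of length $2^\ell$. To *refine* a block of level $\ell\ge1$ is to split all its cells, producing two blocks of level $\ell-1$. Up to $B$ blocks can be refined in three rounds. We start with the blocks $[-K,0]$ and $[0,K]$ on every arc, at a cost of $O(m/B)$ rounds.

For each state, fix an optimal pair of its model by a rule that depends only on the state. Give each doubtful arc the *weight* $w_j=\rho_j|I_j|$ and the level $\log_2|I_j|\in\{1,\dots,L\}$. If there are doubtful arcs, the *leading level* is the level of greatest total weight, the highest one in case of a tie.

A *continuation* of the current state is a state obtained from it by refinements with hypothetical answers. These answers may come from any convex functions on $[-K,K]$ with integer breakpoints that are consistent with the current state. Finally, call a block of level $\ell\ge1$ on arc $j$ *near* if its distance from $z_j^*$ is at most $3LB2^\ell$.

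**PROPOSITION 4.1.** *Suppose a continuation is obtained by at most $LB$ refinements, all of level at most $\ell$, and has leading level $\ell$. Then at least half of its weight at level $\ell$ belongs to arcs $j$ for which $I_j$ lies in a near block.*

*Proof.* Define $h_j^\circ$ by using the slopes of the hypothetical function inside those current cells that the continuation splits, and the slopes of $h_j$ elsewhere. Every current cell keeps its two end slopes, so $h_j^\circ$ is convex. The continuation is a state for the functions $h_j^\circ$.

The slopes have been altered on at most $LB$ arcs, and only inside cells of length at most $2^\ell$. An optimal pair $(z^*,x^*)$ of the true grid problem therefore satisfies the hypothesis of Proposition 2.1 for $h^\circ$, with $\varepsilon_j=2^\ell$ on those arcs and $\varepsilon_j=0$ on the others. Hence the problem with costs $h_j^\circ$ has an optimal pair $(z^\circ,x^\circ)$ with

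$$\|z^\circ-z^*\|\le LB2^\ell.\tag{7}$$

Let $(z,x)$ be the model pair of the continuation, and let $W$ be its weight at level $\ell$. Apply Proposition 2.3 to $h^\circ$ in each term of the identity $(z-z^\circ)^T(x-x^\circ)=0$. This gives

$$\sum_{j\text{ doubtful}}\rho_j\operatorname{dist}(z_j^\circ,I_j)\le\sum_{j\text{ doubtful}}w_j\le LW.$$

So the arcs of level $\ell$ with $\operatorname{dist}(z_j^\circ,I_j)>2L2^\ell$ have total weight at most $W/2$. By (7), the other arcs of level $\ell$ satisfy $\operatorname{dist}(z_j^*,I_j)\le3LB2^\ell$. QED

Each block carries a *charge*, which is zero when the block is created. The following iteration is repeated until it ends in a state with no doubtful arc.

*Speculative iteration.* For $\ell=L,L-1,\dots,1$, perform these steps.

**Step 1.** Set $F=\varnothing$.

**Step 2.** If $|F|=B$, go to Step 4. Otherwise look for a continuation with leading level $\ell$ that is obtained by refining the blocks of $F$ and at most $(\ell-1)B$ blocks of lower levels. If there is none, go to Step 4.

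**Step 3.** For each doubtful arc $j$ of level $\ell$ in that continuation, raise the charge of the block containing $I_j$ at rate $w_j$. Stop as soon as one of these blocks has charge 1. Add that block to $F$ and go to Step 2.

**Step 4.** Refine the blocks of $F$ by actual probes.

The refinements in Step 2 create only blocks of level less than $\ell$. So the blocks charged in Step 3 belong to the current state and are not in $F$. Only Step 4 makes evaluations.

**PROPOSITION 4.2.** *Under Assumptions* A–C, *for $1\le P\le m^2$, the speculative method finds an $\varepsilon$-CS pair in $O(\lambda^3m/\sqrt P)$ rounds with at most $P$ evaluations per round.*

*Proof.* Each arc has at most $6L+2$ near blocks of each level, so there are at most $8mL^2$ near blocks in all. No charge exceeds 1. By Proposition 4.1, at least half of all charge goes to near blocks. Every refined block has charge 1, so at most $16mL^2$ blocks are ever refined.

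Suppose that in some iteration $|F|<B$ at every execution of Step 4. We claim that the resulting state has no doubtful arc. If it had one, it would have a leading level $\ell$. This state arose from the state that was current during the search at level $\ell$, by refining the set $F$ of that level and at most $(\ell-1)B$ blocks of lower levels. It is therefore a continuation of the kind that Step 2 found not to exist, a contradiction.

Thus every iteration but the last refines at least $B$ blocks. There are at most $16mL^2/B+1$ iterations, each of at most $3L$ rounds. Propositions 2.3 and 2.2 complete the proof. QED

## 5. Lower bounds for strictly convex arc costs

Throughout this section $\varepsilon=1/(8m)$, and networks have at most $m$ arcs.

*Circuits.* A *circuit* has a ground node $0$ with value $\pi_0=0$, and *gates* $v=1,2,\dots$. Gate $v$ has inputs $a,b<v$ and a continuous piecewise linear function $\phi_v$ with slopes in $[0,1]$. Its value is

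$$\pi_v=\pi_b+\phi_v(\pi_a-\pi_b).\tag{8}$$

Constants, maxima and minima are all of this form.

Let $\gamma=\varepsilon/16$. We represent gate $v$ by two arcs $(a,v)$ and $(v,b)$. Their costs vanish at flow $-\gamma^v$ and have derivatives

$$f_{av}'(\gamma^vu)=u-\phi_v(u)+\gamma u,\qquad f_{vb}'(\gamma^vu)=\phi_v(u)+\gamma u.\tag{9}$$

These costs are differentiable, strongly convex and piecewise quadratic. They satisfy Assumptions A and B.

**PROPOSITION 5.1.** *If $|\pi_v|\le1$ for all $v$, then Assumption* C *holds with $R=3$, and every $\varepsilon$-CS pair satisfies $\|t-E^T\pi\|\le1/4$.*

*Proof.* Define flows in order of decreasing $v$. Let $u_v=\pi_a-\pi_b$, and let $D_v$ be the net flow out of $v$ on the arcs of later gates. Set

$$x_{av}=\gamma^vu_v,\qquad x_{vb}=\gamma^vu_v-D_v.$$

By induction, $|D_v|\le\sum_{v'>v}6\gamma^{v'}\le12\gamma^{v+1}$, and both flows have magnitude at most $3\gamma^v$. Flow is conserved at every gate, and hence also at the ground.

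By (8) and (9), each $f_j'(x_j)$ is within $12\gamma+3\gamma<\varepsilon$ of $(E^T\pi)_j$. So $x$ and $E^T\pi$ satisfy $\varepsilon$-CS. By Proposition 2.1 an optimal tension vector exists within $m\varepsilon=1/8$ of $E^T\pi$, and one exists within $1/8$ of $t$. The two coincide, because the differentiability of $f_j$ makes $g_j$ strictly convex. QED

*Tables.* Let $N=2^k$ with $k\ge1$. A *table* is a vector $\sigma\in\{-1,1\}^N$, indexed by $y=0,\dots,N-1$. Let $\psi$ vanish outside $[-2,6]$ and linearly interpolate the values

$$\psi(-2)=0,\quad\psi(0)=1,\quad\psi(4)=-1,\quad\psi(6)=0.$$

A *table gate* of scale $\eta\in(0,1/2)$ has

$$\phi(u)=\frac u2+\eta\sum_y\sigma_y\,\psi(u/\eta-10y).\tag{10}$$

Its slopes lie in $[0,1]$, and $\phi(10y\eta)=5y\eta+\sigma_y\eta$.

The terms of the sum in (10) have disjoint closed supports and zero integrals. Hence $\sigma_y$ affects each of the two costs (9) only on a fixed interval of flows. It affects the conjugate cost only on the corresponding fixed interval of tensions. For distinct $y$ these intervals are disjoint. Therefore *the answer to an evaluation depends on at most one table entry, which is determined by the arc and the point requested.* We say that the evaluation *touches* this entry.

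*Lookups.* We encode a bit *with amplitude $A$* by two nodes, called *rails*. Their values are $(A,-A)$ if the bit is 1 and $(-A,A)$ if it is 0. An index $y$ is encoded by its $k$ bits. Suppose a node has value $\zeta$, where

$$|\zeta|+10N\eta\le A.\tag{11}$$

Then the following $2k+1$ gates produce the value $\zeta+\sigma_y\eta$.

1. For $i=0,\dots,k-1$, take the running value as input $b$ and the first rail of bit $i$ as input $a$. Let $\phi$ be the projection on $[0,10\cdot2^i\eta]$. This adds $10\cdot2^i\eta$ if the bit is 1 and nothing otherwise. The result is $\zeta+10y\eta$.
2. Apply the table gate, with this result as $a$ and the original node as $b$. The result is $\zeta+5y\eta+\sigma_y\eta$.
3. Proceed as in 1, using the second rails and the projections on $[-5\cdot2^i\eta,0]$. This subtracts $5y\eta$.

By (11), all the stated values lie in $[-A,A]$. This is exactly what is needed for the projections to act as described.

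*Steps, chains and stages.* Fix $r\ge1$. A *pointer* is a tuple $Y=(y_1,\dots,y_r)$ of indices, encoded by $2rk$ rails. A *step* has $r$ tables $\sigma^1,\dots,\sigma^r$ of its own, and its *sign at $Y$* is $\prod_i\sigma^i_{y_i}$. Under (11), the step adds $\eta$ times this sign to $\zeta$.

To build a step, use lookups in each table and in its negative to obtain the values $\zeta\pm\sigma^i_{y_i}\eta$. Then combine them by the identity

$$\zeta+\alpha\beta\eta=\max\big\{\min\{\zeta+\alpha\eta,\zeta+\beta\eta\},\ \min\{\zeta-\alpha\eta,\zeta-\beta\eta\}\big\},\qquad\alpha,\beta\in\{-1,1\},$$

and by the same identity with $-\beta$ in place of $\beta$. A step has $O(rk)$ gates, and each of its tables affects four arcs.

Let $T=12N$. A *chain* is a sequence of steps that starts from the ground and reads a single pointer of amplitude $A\le1$. It consists of $\Lambda$ *segments* of $T$ steps each. In segment $\ell=0,\dots,\Lambda-1$ the scale is

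$$\eta_\ell=A(3/4)^\ell/(2T).$$

A *stage* consists of $2rk$ chains that read the same pointer. Their final nodes are the rails of the next pointer. We say that the stage *sends $Y$ to $Y'$* if, in every segment of every chain, the signs at $Y$ sum to $dT/2$. Here $d=\pm1$ is the sign of that chain's rail in the encoding of $Y'$.

**PROPOSITION 5.2.** *If a stage sends $Y$ to $Y'$ and its input encodes $Y$ with amplitude $A$, then its output encodes $Y'$ with amplitude $A(1-(3/4)^\Lambda)$.*

*Proof.* We claim that a chain enters segment $\ell$ with value $dA(1-(3/4)^\ell)$. This is true for $\ell=0$. Within segment $\ell$ the value moves by at most $T\eta_\ell$. Since

$$T\eta_\ell+10N\eta_\ell\le A(3/4)^\ell,$$

condition (11) holds at each step in turn. The segment therefore adds $dT\eta_\ell/2=dA(3/4)^\ell/4$. This gives the claim for $\ell+1$. QED

Now place $M$ stages in series, with $\Lambda=\lceil\log_{4/3}2M\rceil$. Constant gates supply the first stage with the zero pointer at amplitude 1. Each later stage is scaled to the amplitude given by Proposition 5.2, so all amplitudes lie in $[1/2,1]$. A last gate, with $\phi(u)=u$ and $b=0$, copies the first rail of the final pointer. We call its arc to the ground the *output arc*. The number of arcs is

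$$O(MNr^2k^2\log 2M).\tag{12}$$

Only the tables are unknown to the algorithm. Suppose there are pointers $Y_1=0,Y_2,\dots,Y_{M+1}$ such that stage $s$ sends $Y_s$ to $Y_{s+1}$ for every $s$. Then all values lie in $[-1,1]$. By Proposition 5.1, *in every $\varepsilon$-CS pair the tension of the output arc has the sign of the first rail of $Y_{M+1}$.*

Fix a sequence $\tau_1,\dots,\tau_T$ with $3T/4$ terms equal to $1$ and $T/4$ terms equal to $-1$. We can now prove the two lower bounds.

**PROPOSITION 5.3.** *There is a constant $c>0$ with the following property. Let $1\le P\le m^2$ and*

$$1\le S\le\frac{c\,m}{\sqrt P\,\log^3m}.$$

*Then every deterministic algorithm with $S$ rounds of at most $P$ evaluations fails to find an $\varepsilon$-CS pair on some problem with at most $m$ arcs, costs of the form* (9), *$R=3$ and $\varepsilon=1/(8m)$.*

*Proof.* Take $r=1$ and $M=2S$, and let $N$ be the least power of two with $N\ge\max\{2,\sqrt P\}$. By (12), there are at most $m$ arcs if $c$ is small.

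We begin with *default tables*. In the $i$th step of each segment, entry $y$ is $d(y)\tau_i$, where $d(y)$ is the sign of the chain's rail in the encoding of $y$. A stage with default tables sends every index to itself.

Call $y$ *open* in a stage if at most $T/4$ of the entries with index $y$ in that stage have been touched. If $y$ is open in a default stage, we can make the stage send $y$ to any $y'$ by changing only untouched entries. Indeed, each segment has at least $T/2$ untouched entries of index $y$ that equal $d(y)$. Reversing $T/2$ of them reverses the sum of the segment.

Call a stage *exhausted* if it has no open index. This requires more than $NT/4=3N^2\ge3P$ touched entries. So fewer than $S$ stages are ever exhausted.

We answer the algorithm while maintaining a stage $s$ and an index $y$ with three properties:

- The stages before $s$ carry the zero pointer to $y$.
- Stage $s$ and all later stages have default tables.
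- The index $y$ is open in stage $s$.

Initially $s=1$ and $y=0$. When the requests of a round are presented, let $s'$ be the first stage after $s$ that is not exhausted once these requests are counted. Let $y'$ be an index that remains open in $s'$. Make stage $s$ send $y$ to $y'$, changing only entries that were untouched before this round. Answer the requests from the resulting tables, and replace $(s,y)$ by $(s',y')$. The skipped stages send $y'$ to itself, so the three properties persist. All earlier answers remain correct.

Over $S$ rounds the stage number rises by $S$ plus the number of exhausted stages skipped. It therefore never exceeds $2S$, and $s'$ always exists.

After the last round, stage $s$ can still be made to send $y$ to any index, and the later stages preserve that index. Hence there are two problems, both consistent with all the answers, that require opposite signs on the output arc. The algorithm fails on one of them. QED

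**PROPOSITION 5.4.** *There is a constant $c>0$ with the following property. Let $1\le Q\le m$ and*

$$1\le S\le\frac{c\sqrt{m/Q}}{\log^3m}.$$

*Then every randomized algorithm with $S$ rounds of at most $Q$ evaluations per arc fails with probability at least $2/5$ to find an $\varepsilon$-CS pair on some problem with at most $m$ arcs, costs of the form* (9), *$R=3$ and $\varepsilon=1/(8m)$.*

*Proof.* Take $r=\lceil\log_210m\rceil$ and $M=S+1$, and let $N$ be the least power of two with $N\ge8QS$. By (12) there are $O(QS^2\log^5m)$ arcs, which is at most $m$ if $c$ is small.

Define a distribution on problems as follows. Put $Y_1=0$, and draw $Y_2,\dots,Y_{S+2}$ independently and uniformly. Draw the tables uniformly subject to one constraint per step: in stage $s$, the $i$th step of each segment has sign $d\tau_i$ at $Y_s$, where $d$ is the sign of its chain's rail in $Y_{s+1}$. Then stage $s$ sends $Y_s$ to $Y_{s+1}$. By averaging over the random choices of the algorithm, it suffices to show that every deterministic algorithm errs with probability at least $2/5$ under this distribution.

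Consider a second experiment. Draw the pointers as before, but draw unconstrained uniform tables $U$. Just before round $s$, or after the last round if $s=S+1$, *repair* stage $s$. To do so, in each step take the first untouched entry among the $r$ entries addressed by $Y_s$, and set it so that the constraint holds. If all $r$ have been touched, leave the step alone and say that a *collision* has occurred. We may assume that the algorithm respects its evaluation limits on all tables.

There is no collision in stage 1. For $s\ge2$, the requests of rounds $1,\dots,s-1$ are determined by the answers of rounds $1,\dots,s-2$. These answers depend only on $U$ and $Y_1,\dots,Y_{s-1}$, so the requests are independent of $Y_s$. At most $4QS\le N/2$ entries of any table are ever touched. Hence a given step has a collision with probability at most $2^{-r}$, and some step has one with probability at most $m2^{-r}\le1/10$.

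The output depends only on $U$ and $Y_1,\dots,Y_{S+1}$. Its sign on the output arc therefore differs from that of the first rail of $Y_{S+2}$ with probability at least $1/2$. So with probability at least $2/5$, the sign is wrong and there is no collision.

It remains to compare the two experiments. Suppose pointers $Y$ and final tables $X$ arise without a collision. Only untouched entries were repaired, so the run is the same as the run of the algorithm on $X$. Thus $(Y,X)$ determines the positions of the repaired entries, one per step, and $U$ must agree with $X$ in all other positions.

Given $Y$, the probability of this outcome is therefore at most $2^{n_1-n_2}$, where $n_1$ is the number of steps and $n_2$ is the number of entries. This is exactly the probability of $X$ given $Y$ in the first experiment. Summing over the outcomes with a wrong sign and no collision shows that the error probability in the first experiment is at least $2/5$. QED

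## REFERENCES

[1] D. P. BERTSEKAS, P. A. HOSEIN AND P. TSENG, *Relaxation methods for network flow problems with convex arc costs*, SIAM J. Control Optim., 25 (1987), pp. 1219–1243.

[2] R. T. ROCKAFELLAR, *Network Flows and Monotropic Optimization*, Wiley, New York, 1984.

[3] D. P. BERTSEKAS, L. C. POLYMENAKOS AND P. TSENG, *An ε-relaxation method for separable convex cost network flow problems*, SIAM J. Optim., 7 (1997), pp. 853–870.

[4] M. MINOUX, *Solving integer minimum cost flows with separable convex cost objective polynomially*, Math. Programming Stud., 26 (1986), pp. 237–239.

[5] D. S. HOCHBAUM AND J. G. SHANTHIKUMAR, *Convex separable optimization is not much harder than linear optimization*, J. Assoc. Comput. Mach., 37 (1990), pp. 843–862.

[6] A. V. KARZANOV AND S. T. MCCORMICK, *Polynomial methods for separable convex optimization in unimodular linear spaces with applications*, SIAM J. Comput., 26 (1997), pp. 1245–1275.

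[7] R. K. AHUJA, D. S. HOCHBAUM AND J. B. ORLIN, *A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem*, Algorithmica, 39 (2004), pp. 189–208.

[8] S. DONG, H. JIANG, Y. T. LEE, S. PADMANABHAN AND G. YE, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[9] A. NEMIROVSKI, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[10] S. BUBECK, Q. JIANG, Y. T. LEE, Y. LI AND A. SIDFORD, *Complexity of highly parallel non-smooth convex optimization*, arXiv:1906.10655, 2019.

[11] S. ASSADI, Y. CHEN AND S. KHANNA, *Polynomial pass lower bounds for graph streaming algorithms*, arXiv:1904.04720, 2019.

[12] D. CHAKRABARTY, Y. CHEN AND S. KHANNA, *A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection*, arXiv:2111.07474, 2021.

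[13] R. R. MEYER, *Two-segment separable programming*, Management Sci., 25 (1979), pp. 385–395.

[14] G. J. MINTY, *Monotone networks*, Proc. Roy. Soc. London Ser. A, 257 (1960), pp. 194–212.

[15] R. BAR-YEHUDA AND S. EVEN, *A linear-time approximation algorithm for the weighted vertex cover problem*, J. Algorithms, 2 (1981), pp. 198–203.

[16] L. M. GOLDSCHLAGER, R. A. SHAW AND J. STAPLES, *The maximum flow problem is log space complete for P*, Theoret. Comput. Sci., 21 (1982), pp. 105–111.

[17] N. NISAN AND A. WIGDERSON, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993), pp. 211–219.
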